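# On the Asymptotic Normality of the Minimal Empirical Error over Glivenko–Cantelli Classes: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

**Summary:** Let a classifier minimize the empirical error over a class on which the uniform law of large numbers holds, for example a class of VC dimension $o(n)$. Consider its resubstitution error estimate, centered at its mean, on the scale $n^{-1/2}$. We prove that the estimate is asymptotically normal if and only if two classifiers, trained on samples that share half of their points, disagree on a set of asymptotically nonrandom probability. No density, smoothness or uniqueness of the best classifier is assumed. Estimates that are separately normal turn out to be jointly normal, and their variances can be estimated consistently with $\epsilon n$ spare observations, for any fixed $\epsilon>0$.

**Key Words:** error estimation, central limit theorem, empirical error minimization, disagreement of classifiers

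## 1. Introduction

Let $X$ be a feature vector with distribution $\mu$, let $Y\in\{0,1\}$ be its label, and put $\eta(x)=\mathbf P\{Y=1|X=x\}$. The sample $D_n=(Z_1,\dots,Z_n)$ consists of independent copies $Z_i=(X_i,Y_i)$ of $(X,Y)$. The error probability and the empirical error of a classifier $g$ are

$$L(g)=\mathbf P\{g(X)\ne Y\},\qquad \hat L_n(g)=\frac1n\sum_{i=1}^n I_{\{g(X_i)\neq Y_i\}}.$$

The Bayes error is denoted by $L^*$.

Let $\mathcal C_n$ be a class of classifiers, taken countable to avoid questions of measurability. The rule $g_n$ minimizes $\hat L_n(g)$ over $\mathcal C_n$. Ties may be broken in any measurable way that ignores the order of the sample. The resubstitution estimate and the best error in the class are

$$\hat L_n=\hat L_n(g_n)=\min_{g\in\mathcal C_n}\hat L_n(g),\qquad R_n^*=\inf_{g\in\mathcal C_n}L(g).$$

The feature space and the distribution of $(X,Y)$ may change with $n$. Our standing assumption is the uniform law of large numbers

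$$\kappa_n=\mathbf E\sup_{g\in\mathcal C_n}|\hat L_n(g)-L(g)|\to0.\tag{1}$$

It holds for all distributions if the VC dimension of $\mathcal C_n$ is $o(n)$. Thus linear classifiers, trees and neural networks of growing size are covered, when they are fitted by minimizing the empirical error. The partitioning rule is the case where $\mathcal C_n$ consists of the indicators of finite unions of cells. For this rule and a fixed distribution on $\mathcal R^d$, (1) holds as soon as each ball meets $o(n)$ cells.

The fluctuations of $\hat L_n$ will be described by retraining the rule. Let $Z_1',\dots,Z_n'$ be an independent copy of the sample. For $0\le t<1$ put

$$D_n^t=(Z_1,\dots,Z_{\lfloor tn\rfloor},Z'_{\lfloor tn\rfloor+1},\dots,Z_n'),$$

and let $g_n^t$ be the classifier that the rule produces from $D_n^t$. The *disagreement* at overlap $t$ is the random variable

$$\Delta_n(t)=\mu\{x:\ g_n(x)\ne g_n^t(x)\}.$$

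## 2. Asymptotic Normality

Put $\sigma_n^2=n\,Var(\hat L_n)$. One observation changes $\hat L_n$ by at most $1/n$, so the bounded difference inequalities (Boucheron, Lugosi and Massart (2013)) give

$$\sigma_n^2\le\frac14,\qquad \mathbf E\,e^{\lambda\sqrt n(\hat L_n-\mathbf E\hat L_n)}\le e^{\lambda^2/8}\quad\text{for all real }\lambda.\tag{2}$$

We call $\hat L_n$ *asymptotically normal* if the Lévy–Prohorov distance between the law of $\sqrt n(\hat L_n-\mathbf E\hat L_n)$ and $N(0,\sigma_n^2)$ tends to zero. For vectors the covariance matrix replaces $\sigma_n^2$. If $\liminf\sigma_n>0$, this is the usual convergence of the standardized estimate to $N(0,1)$. Degenerate limits count as normal, and scales finer than $n^{-1/2}$ are not considered.

Györfi and Horváth (1998) proved asymptotic normality for the partitioning rule; see also Pintér (2002). Their conditions include a density for $X$, shrinking rectangular cells of which each ball meets $o(\sqrt n)$, and $\mathbf P\{\eta(X)=1/2\}=0$. For other minimization problems there are three standard approaches:

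- Under a uniform central limit theorem, the limit is the infimum of a Gaussian process over the optimal solutions (Shapiro (1991)).
- If the minimizer converges to a unique limit, the centered minimum can be linearized by the Efron–Stein inequality (del Barrio and Loubes (2019)).
- For growing classes the minimum can be compared with a Gaussian minimum (Chernozhukov, Chetverikov and Kato (2014)). For $p$ bounded standardized coordinates with arbitrary covariance, the sharp bounds of Chernozhukov, Chetverikov, Kato and Koike (2026) cover $\log p=o(n^{1/3})$. Such a comparison does not decide whether either minimum is normal.

The following theorem characterizes normality throughout the range (1).

**Theorem 1** *Assume (1). Then*

$$\sigma_n^2=R_n^*(1-R_n^*)-\frac12\int_0^1\mathbf E\Delta_n(t)\,dt+o(1),\tag{3}$$

*and the following statements are equivalent:*

*(a) $\hat L_n$ is asymptotically normal;*

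*(b) $Var(\Delta_n(t))\to0$ for some $t\in(0,1)$;*

*(c) $Var(\Delta_n(t))\to0$ for every $t\in[0,1)$.*

In particular, it is enough to look at $t=1/2$. The disagreement need not be small: the classifier may remain random, as long as the amount of disagreement does not.

Formula (3) is the analogue of a variance identity for Gaussian maxima (Chatterjee (2014)). Concentration of the overlap at all values of $t$ was used to prove central limit theorems for spin glasses by Chen, Dey and Panchenko (2017) and Chen, Handschy and Lerman (2018). The main points of Theorem 1 are that such concentration is *necessary*, and that *one* value of $t$ suffices. The closest converse known to us concerns a fixed Wiener chaos (Nualart and Ortiz-Latorre (2008)). In that setting Peccati and Tudor (2005) proved the counterpart of our next result.

**Theorem 2** *Let a fixed number of rules, each satisfying (1), be trained on the same sample. If each resubstitution estimate is asymptotically normal, then they are jointly asymptotically normal.*

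The necessity also makes the variance estimable. Fix $\epsilon\in(0,1)$. For $t\ge1-\epsilon$, all the classifiers $g_n^t$ together use only $\lceil\epsilon n\rceil$ observations outside $D_n$. Put

$$\hat Q_t=\hat L_n(1-\hat L_n)-\frac1{2n}\sum_{i=1}^nI_{\{g_n(X_i)\ne g_n^t(X_i)\}}.$$

Let $\mathcal Q$ be the set of power series $q(t)=\sum_{d\ge0}w_dt^d$ with $w_d\ge0$ and $\sum_dw_d\le1/4$. Define

$$\hat q_n=\arg\min_{q\in\mathcal Q}\int_{1-\epsilon}^1(\hat Q_t-q(t))^2dt,\qquad \hat\sigma_n^2=\int_0^1\hat q_n(t)\,dt.$$

**Theorem 3** *Assume (1). If $\hat L_n$ is asymptotically normal, then $\hat\sigma_n^2-\sigma_n^2\to0$ in probability. If, in addition, $\liminf\sigma_n>0$, then*

$$n^{1/2}(\hat L_n-\mathbf E\hat L_n)/\hat\sigma_n\xrightarrow{\mathcal D}N(0,1).$$

For classes closed under pointwise maximum and minimum the criterion simplifies. Examples are the classifiers based on a partition and the monotone classifiers.

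**Theorem 4** *Assume (1). If $\hat L_n$ is asymptotically normal, then $Var(\mu\{g_n=1\})\to0$. If every $\mathcal C_n$ is closed under pointwise maximum and minimum, the converse holds as well.*

**Remark 1.** Let the distribution be fixed, and suppose that (1) holds, $R_n^*\to L^*$ and $\mathbf P\{\eta(X)=1/2\}=0$. For the Bayes classifier $g^*$,

$$\int_{\{g_n\ne g^*\}}|2\eta-1|\,d\mu=L(g_n)-L^*\to0$$

in probability. Hence $\Delta_n(t)\to0$, and Theorem 1 gives the limit $N(0,L^*(1-L^*))$. This contains the first theorem of Györfi and Horváth (1998), with a corrected variance. They state $L^*/2$, but the quantity $\rho_0^2-\gamma_0$ in their Proposition 1 should read $\rho_0^2-\gamma_0^2$. With this change their calculation also gives $L^*(1-L^*)$.

**Remark 2.** Ties need not destroy normality. For the partitioning rule, the votes in two cells $A,A'$ are independent after Poissonization. This changes their joint law by at most $\mu(A\cup A')$ in total variation (Barbour and Hall (1984)). So under (1), Theorem 4 gives normality whenever the largest cell probability tends to zero.

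For instance, let $Y$ be a fair coin independent of $X$, and take $m_n\to\infty$ equiprobable cells with $m_n=o(n)$. The bivariate central limit theorem gives $\mathbf E\Delta_n(t)\to\pi^{-1}\arccos t$, so $\sigma_n^2\to(1-2/\pi)/4$. The factor $1-2/\pi$ is the one found for the $L_1$ error of histograms by Beirlant, Györfi and Lugosi (1994).

**Remark 3.** The value $t=0$ cannot be admitted in (b). In the last example let $X$ be uniform on the unit square. Use either $m_n$ vertical or $m_n$ horizontal strips, whichever gives the smaller empirical error. Then $\Delta_n(0)\to1/2$. By Theorem 2 and (13) below, the two competing estimates, which have the same mean, are asymptotically independent normal variables. Their minimum is not normal.

**Remark 4.** VC dimension $o(n)$ cannot be relaxed to $cn$, however small $c>0$ is. Let $X$ be uniform on $n^3$ points, and let $Y$ be independent of $X$ with mean $c$. Let $\mathcal C_n$ consist of the indicators of sets with at most $cn$ points. Then $\Delta_n(t)\to0$. However, $n\hat L_n=(\sum_iY_i-\lfloor cn\rfloor)^+$ with probability tending to one, so the limit is not normal.

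**Remark 5.** Theorem 3 gives confidence intervals for $\mathbf E\hat L_n$. Since $\mathbf E\hat L_n\le R_n^*$, it also gives lower confidence bounds for $R_n^*$. No rate of convergence is claimed.

Without normality the variance may not be estimable. For the two constant classifiers and $\mathbf EY=1/2+\theta/\sqrt n$, we have $\sigma_n^2\to Var|\theta+N/2|$ with $N$ standard normal. Different values of $\theta$ cannot be distinguished consistently from $O(n)$ labels.

## 3. Proof of Theorem 1

The hard part is to pass from the law of the single number $\hat L_n$ to a property of the classifier. Suppose that a forecast of the final classifier, made while the sample is being read, is sometimes unusually accurate. We then exchange $O(\sqrt n)$ observations in favor of the forecast. This lowers $\hat L_n$ at a cost in likelihood that is too small for a normal tail.

The change of measure is a discrete version of the drifts of Boué and Dupuis (1998). For convex functions of Gaussian vectors, lower tail estimates in terms of the variance were obtained differently by Valettas (2019). The three lemmas we use are proved in Section 5.

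Write $P$ for the law of $(X,Y)$, and put

$$Pf=\int f\,dP,\qquad\langle f,h\rangle=P(fh)-Pf\,Ph,\qquad\|f\|^2=\langle f,f\rangle.$$

This is the inner product of $L_2(P)$ modulo constants. Let $f_g(x,y)=I_{\{g(x)\ne y\}}$ and $\mathcal F=\{f_g:g\in\mathcal C_n\}$. Suppressing $n$, set

$$W=\sqrt n\,\hat L_n,\quad\bar W=W-\mathbf EW,\quad\hat f=f_{g_n},\quad\hat f^t=f_{g_n^t},\quad Q_t=\langle\hat f,\hat f^t\rangle.$$

The symbol $o_1(1)$ denotes a random variable tending to zero in $L_1$. We have $\Delta_n(t)=P\hat f+P\hat f^t-2P(\hat f\hat f^t)$ and $\mathbf E|P\hat f-R_n^*|\le2\kappa_n$. Therefore, uniformly in $t$,

$$Q_t=R_n^*(1-R_n^*)-\Delta_n(t)/2+o_1(1).\tag{4}$$

All terms are bounded, so $Q_t$ may replace $\Delta_n(t)$ in (b) and (c).

Let $\mathcal A_t$ be the $\sigma$-field generated by the first $\lfloor tn\rfloor$ observations, and put $m_t=\mathbf E\{\hat f|\mathcal A_t\}$. Given $\mathcal A_t$, the functions $\hat f$ and $\hat f^t$ are i.i.d. with mean $m_t$. Thus

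$$\mathbf E\{Q_t|\mathcal A_t\}=\|m_t\|^2.\tag{5}$$

A *grid* is a sequence $0=t_0<\dots<t_J=1$ not depending on $n$. We write $\tau_j=t_{j+1}-t_j$ for $0\le j<J$.

**Proposition 1** *Assume (1) and (a). Fix a grid and a constant $A$. For each $n$, let $a_j$ be an $\mathcal A_{t_j}$-measurable random function with $|a_j|\le A$, and put*

$$\Gamma(a)=\sum_j\tau_j\left(2\langle\hat f,a_j\rangle-\|a_j\|^2\right).$$

*Then $\mathbf E(\Gamma(a)-\sigma_n^2)^+\to0$.*

**Proof.** Fix $\lambda>0$, and apply Lemma 1 with $h_j=-\lambda(a_j-Pa_j)$. Let $\tilde W$ be the value of $W$ on the modified sample. Since $\tilde W$ is a minimum, part (iii) with $f^*=\hat f$ gives

$$\tilde W\le W-\lambda\sum_j\tau_j\langle\hat f,a_j\rangle+o_1(1).$$

By part (i), the term $\log(1+h_j(\tilde Z_i)/\sqrt n)$ has, given the past, mean $\|h_j\|^2/(2n)+O(n^{-3/2})$ and variance at most $\|h_j\|^2/n+O(n^{-3/2})$. So the likelihood ratio of part (ii) satisfies

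$$\log\ell=\frac{\lambda^2}2\sum_j\tau_j\|a_j\|^2+\lambda M+o_1(1),$$

where $M$ is a sum of martingale differences with $\mathbf EM^2\le A^2+o(1)$. Consequently

$$\mathbf Ee^{-\lambda\bar W}=\mathbf E\left\{e^{-\lambda(\tilde W-\mathbf EW)}/\ell\right\}\ge\mathbf E\exp\left(\frac{\lambda^2}2\Gamma(a)-\lambda U\right),$$

where $U=\bar W+M+o_1(1)$. For large $n$ we have $\mathbf E|U|\le A+1$.

Suppose that $\mathbf P\{\Gamma(a)>\sigma_n^2+\delta\}\ge2p$ along a subsequence, with $\delta,p>0$. By Markov's inequality, this event and $|U|\le(A+1)/p$ occur together with probability at least $p$. Hence, for large $n$ in the subsequence,

$$\mathbf Ee^{-\lambda\bar W}\ge e^{\lambda^2\sigma_n^2/2}\cdot p\exp\left(\frac{\lambda^2\delta}2-\frac{\lambda(A+1)}p\right).$$

The numbers $\delta,p,A$ do not depend on $\lambda$, so we may choose $\lambda$ to make the second factor exceed 2. But (a) and (2) imply $\mathbf Ee^{-\lambda\bar W}-e^{\lambda^2\sigma_n^2/2}\to0$, a contradiction. Since $\Gamma(a)$ is bounded, the assertion follows. □

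**Proof of Theorem 1.**

*Step 1: the variance.* Define

$$u_t(z)=\sqrt n\left(\mathbf E\{W|\mathcal A_t,Z_n=z\}-\mathbf E\{W|\mathcal A_t\}\right),\qquad0\le t<1.$$

This function has $P$-mean zero and oscillation at most 1. By symmetry, the martingale decomposition of $W$ is

$$\bar W=\frac1{\sqrt n}\sum_{k=0}^{n-1}u_{k/n}(Z_{k+1}),\tag{6}$$

and its conditional variances add up to $\int_0^1\|u_t\|^2dt$. We show that, for each $t<1$,

$$\mathbf E\|u_t-m_t\|^2\to0.\tag{7}$$

Put $k=\lfloor tn\rfloor$ and $h=(1-t)(u_t-m_t+Pm_t)$. Then $Ph=0$, $|h|\le2$ and $\|h\|\le1$. Apply Lemma 1, leaving the first $k$ observations unchanged and using $h$ for the rest. Part (iii) gives

$$\mathbf E\tilde W\le\mathbf EW+(1-t)\mathbf E\langle m_t,h\rangle+o(1).$$

On the other hand, part (i) gives

$$\mathbf E\{\tilde W|\mathcal A_t\}=\mathbf E\Big\{W\prod_{i>k}\big(1+h(Z_i)/\sqrt n\big)\Big|\mathcal A_t\Big\}.$$

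Expand the product. The linear terms contribute $(1-k/n)\langle u_t,h\rangle$. The sum of the higher terms has conditional mean zero and conditional variance at most $e^{\|h\|^2}-1-\|h\|^2\le\|h\|^4$. Since $Var(W|\mathcal A_t)\le1/4$, the Cauchy–Schwarz inequality yields

$$\mathbf E\tilde W\ge\mathbf EW+(1-t)\mathbf E\langle u_t,h\rangle-\tfrac12\mathbf E\|h\|^2-o(1).$$

The two bounds give $\mathbf E\|h\|^2\le\frac12\mathbf E\|h\|^2+o(1)$, which proves (7). By bounded convergence,

$$\sigma_n^2=\int_0^1\mathbf E\|u_t\|^2dt=\int_0^1\mathbf E\|m_t\|^2dt+o(1).\tag{8}$$

Together with (4) and (5), this proves (3).

*Step 2: a linear form of the criterion.* For $t\in[0,1)$ consider the condition

$$\sup_e\mathbf E\langle\hat f-m_t,e\rangle^2\to0,\tag{$S_t$}$$

where $e$ runs over the $\mathcal A_t$-measurable random functions with $|e|\le1$.

If $s\le t$ and $e$ is $\mathcal A_s$-measurable, then Lemma 2, applied conditionally on $\mathcal A_s$, gives

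$$\mathbf E\langle\hat f-m_s,e\rangle^2\le\frac1{1-t}\,\mathbf E\langle\hat f-m_t,e\rangle^2.\tag{9}$$

Thus $(S_t)$ implies $(S_s)$ for all $s\le t$. We claim that

$$(S_t)\iff Var(Q_t)\to0.\tag{10}$$

Write

$$Q_t-\|m_t\|^2=\langle\hat f-m_t,m_t\rangle+\langle\hat f^t-m_t,m_t\rangle+\langle\hat f-m_t,\hat f^t-m_t\rangle.\tag{11}$$

Given $\mathcal A_t$, the three terms are centered and orthogonal. Let $\Sigma$ be the conditional covariance operator of $\hat f$. The last term has conditional second moment $\operatorname{tr}\Sigma^2$, which is at least $\langle e,\Sigma e\rangle^2$ when $\|e\|\le1$. Hence

$$\mathbf E\langle\hat f-m_t,e\rangle^2=\mathbf E\langle e,\Sigma e\rangle\le Var(Q_t)^{1/2}.$$

This proves one direction of (10).

Conversely, assume $(S_t)$. All three terms in (11) tend to zero in $L_2$; for the last one, condition on $Z_1',\dots,Z_n'$. It remains to prove

$$Var(\|m_t\|^2)\to0.\tag{12}$$

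This is trivial for $t=0$, so let $0\le s<t$. The variable $\|m_t\|^2$ is symmetric in the first $\lfloor tn\rfloor$ observations. By Lemma 2,

$$Var(\|m_t\|^2)\le\left(\frac t{t-s}+o(1)\right)\mathbf E\left(\|m_t\|^2-\|m_s\|^2\right)^2.$$

Now

$$\|m_t\|^2-\|m_s\|^2=2\langle m_t-m_s,m_s\rangle+\|m_t-m_s\|^2.$$

The first term is the conditional expectation of $2\langle\hat f-m_s,m_s\rangle$ given $\mathcal A_t$, so it tends to zero in $L_2$ by $(S_s)$. In the second term we may replace $m$ by $u$, by (7) and boundedness.

The sequence $(u_{k/n})_{k<n}$ is a Hilbert space valued martingale. Given $Z_1,\dots,Z_k$, the sum $n^{-1/2}\sum_{i>k}u_{k/n}(Z_i)$ is the orthogonal projection of $W$ onto the centered additive functions of the other observations. A change of $Z_k$ moves $W$ by at most $n^{-1/2}$. It therefore moves $u_{k/n}$ by at most $(n-k)^{-1/2}$ in norm. So between $s$ and $t$ the increments have norm at most $c=((1-t)n)^{-1/2}$.

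For a martingale starting at zero with increments bounded by $c$, expansion of the fourth power gives

$$\mathbf E\|M_{r+1}\|^4\le\mathbf E\|M_r\|^4+8c^2\,\mathbf E\|M_r\|^2+3c^4.$$

As $\mathbf E\|M_r\|^2\le rc^2$, it follows that $\mathbf E\|M_r\|^4\le4r^2c^4$. Taking $r=\lfloor tn\rfloor-\lfloor sn\rfloor$, we obtain

$$\limsup_nVar(\|m_t\|^2)\le\frac{4t(t-s)}{(1-t)^2}.$$

Letting $s\uparrow t$ proves (12), and hence (10).

*Step 3: (b) and (c) are equivalent.* Only one direction needs proof. Assume (b). By (9) and (10), $Var(Q_s)\to0$ for every $s\in[0,t]$.

Apply Lemma 3 to $\hat f$ and to $\hat f\otimes\hat f$. Every subsequence has a further subsequence along which

$$\mathbf EQ_s\to q_1(s),\qquad\mathbf EQ_s^2\to q_2(s)\qquad(0\le s<1),$$

with $q_1,q_2\in\mathcal Q$. The function $q_2-q_1^2$ is analytic in the unit disc and vanishes on $[0,t]$. Hence it vanishes identically, which gives (c).

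*Step 4: (c) implies (a).* By (5), statement (c) implies (12) for every $t<1$. Then (7) and (8) give

$$\int_0^1\|u_t\|^2dt=\sigma_n^2+o_1(1).$$

Pass to any subsequence on which $\sigma_n^2$ converges. The martingale differences in (6) are bounded by $n^{-1/2}$, and the sum of their conditional variances converges in probability to a constant. The martingale central limit theorem (Hall and Heyde (1980), Corollary 3.1) gives a centered normal limit with that variance. This proves (a).

*Step 5: (a) implies (c).* Fix $t\in[0,1)$, and put $t'=(1+t)/2$. Take any sequence of $\mathcal A_t$-measurable functions $e$ with $|e|\le1$. Let $0<\delta<1$, and choose a grid of mesh at most $\delta^2$ that contains $t$ and $t'$.

First put $a_j=m_{t_j}$. The function $s\mapsto\mathbf E\|m_s\|^2$ is nondecreasing, with values in $[0,1/4]$. So by (8),

$$\mathbf E\Gamma(a)=\sum_j\tau_j\mathbf E\|m_{t_j}\|^2\ge\sigma_n^2-\delta^2/4-o(1).$$

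Together with Proposition 1, this gives

$$\mathbf E(\sigma_n^2-\Gamma(a))^+\le\delta^2/4+o(1).$$

Next put $a_j'=a_j+\delta e$ if $t\le t_j<t'$, and $a_j'=a_j$ otherwise. Then

$$\Gamma(a')-\Gamma(a)=2\delta T-\delta^2(t'-t)\|e\|^2,\qquad T=\sum_{t\le t_j<t'}\tau_j\langle\hat f-m_{t_j},e\rangle.$$

Proposition 1, applied to $a'$, yields

$$2\delta\,\mathbf ET^+\le\mathbf E(\Gamma(a')-\sigma_n^2)^++\mathbf E(\sigma_n^2-\Gamma(a))^++\delta^2/2\le\delta^2+o(1).$$

Since $\mathbf ET=0$ and $|T|\le1$, we get $\mathbf ET^2\le2\mathbf ET^+\le\delta+o(1)$. Moreover,

$$T-\mathbf E\{T|\mathcal A_{t'}\}=(t'-t)\langle\hat f-m_{t'},e\rangle.$$

The right side does not depend on $\delta$, so it tends to zero in $L_2$. By (9), $\mathbf E\langle\hat f-m_t,e\rangle^2\to0$. The sequence $e$ was arbitrary, so $(S_t)$ holds, and (10) gives (c). □

## 4. Proofs of Theorems 2, 3 and 4

**Proof of Theorem 2.** Index the rules by $\alpha$, and fix real numbers $c_\alpha$. Form the linear combinations $W=\sum c_\alpha W^\alpha$ and $\hat f=\sum c_\alpha\hat f^\alpha$, and likewise $m_t$ and $u_t$.

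By Step 5, each rule satisfies $(S_t)$ for all $t<1$. Properties (6), (7) and $(S_t)$ pass to linear combinations. So do symmetry, boundedness and, up to a constant factor, the bound on the increments of $u$. The proof of (12) used nothing else. Hence (12) holds for the combination, and Step 4 shows that $W$ is asymptotically normal. Apply the Cramér–Wold device along subsequences on which the covariance matrix converges.

By (6) and (7), the covariances are

$$n\,Cov(\hat L_n^\alpha,\hat L_n^\beta)=\int_0^1\mathbf E\langle\hat f^\alpha,\hat f^{\beta,t}\rangle\,dt+o(1).\qquad\square\tag{13}$$

**Proof of Theorem 3.** By Lemma 3, the convex set $\mathcal Q$ is compact in $L_2[0,1]$. Two of its members that agree on $[1-\epsilon,1)$ coincide. Thus the restriction map from $\mathcal Q$ into $L_2[1-\epsilon,1]$ has a uniformly continuous inverse on its range. In particular, $\hat q_n$ is well defined.

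We have $I_{\{g\ne g'\}}=|f_g-f_{g'}|$. The symmetrization and contraction inequalities (Ledoux and Talagrand (1991), Lemma 6.3 and Theorem 4.12) therefore give

$$\mathbf E\sup_{g,g'\in\mathcal C_n}\Big|\frac1n\sum_iI_{\{g(X_i)\ne g'(X_i)\}}-\mu\{g\ne g'\}\Big|\le8(2\kappa_n+n^{-1/2}).$$

Also $\mathbf E|\hat L_n-R_n^*|\le\kappa_n$. By (4), $\hat Q_t=Q_t+o_1(1)$.

Lemma 3 provides nonrandom $q_n\in\mathcal Q$ with $\mathbf EQ_t-q_n(t)\to0$ for all $t<1$. By Theorem 1, normality implies $Var(Q_t)\to0$. Hence

$$\mathbf E\int_{1-\epsilon}^1(\hat Q_t-q_n(t))^2dt\to0.$$

Projection onto a closed convex set is a contraction, so $\hat q_n-q_n\to0$ in $L_2[1-\epsilon,1]$, in probability. By the uniform continuity above, the same holds in $L_2[0,1]$. Finally, $\int_0^1q_n(t)\,dt=\sigma_n^2+o(1)$ by (5) and (8). This proves consistency, and Slutsky's lemma gives the second assertion. □

**Proof of Theorem 4.** For $e(x,y)=1-2y$ we have $f_g\,e=g(x)-y$, so

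$$\langle f_g,e\rangle=\mu\{g=1\}-\mathbf EY-L(g)\,Pe.\tag{14}$$

Put $\mathcal N_C=\{g\in\mathcal C_n:\hat L_n(g)\le\hat L_n+C/\sqrt n\}$. By (1), for each fixed $C$,

$$\sup_{g\in\mathcal N_C}|L(g)-R_n^*|=o_1(1).\tag{15}$$

Thus $Var(\mu\{g_n=1\})\to0$ if and only if $Var\langle\hat f,e\rangle\to0$. The first assertion now follows from $(S_0)$.

For the converse, suppose that $\langle\hat f,e\rangle=c_n+o_1(1)$ with constants $c_n$. For a fixed real $\theta$ put

$$W_\theta=\inf_{g\in\mathcal C_n}\left(\sqrt n\,\hat L_n(g)+\theta\langle f_g,e\rangle\right).$$

Let $h=\theta(e-Pe)$, and let $\tilde{\mathbf E}$ refer to an i.i.d. sample from $\tilde P=(1+h/\sqrt n)P$. Lemma 1, with an $f^*$ that attains $W_\theta$ to within $1/n$, gives

$$\tilde{\mathbf E}W\le\mathbf EW_\theta+o(1).$$

The density of $\tilde P^n$ with respect to $P^n$ has second moment at most $e^{\theta^2}$. So both (1) and $\langle\hat f,e\rangle=c_n+o_1(1)$ remain true under $\tilde P$. Apply Lemma 1 with $\tilde P$ in place of $P$ and with the function $h'=-h/(1+h/\sqrt n)$. The modified sample has law $P^n$, and $\tilde P(fh')=-\theta\langle f,e\rangle$. Therefore

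$$\mathbf EW\le\tilde{\mathbf E}W-\theta c_n+o(1).$$

The last two bounds show that the nonnegative variable $W+\theta\langle\hat f,e\rangle-W_\theta$ has mean tending to zero. Hence $W_\theta=W+\theta c_n+o_1(1)$.

Every $g\in\mathcal N_C$ satisfies $W_\theta\le W+C+\theta\langle f_g,e\rangle$. Taking $|\theta|$ large, with both signs, we obtain

$$\sup_{g\in\mathcal N_C}|\langle f_g,e\rangle-c_n|=o_1(1).\tag{16}$$

Now use the closure of $\mathcal C_n$. Since

$$\hat L_n(g\vee g')+\hat L_n(g\wedge g')=\hat L_n(g)+\hat L_n(g'),$$

the maximum and the minimum of $g,g'\in\mathcal N_C$ belong to $\mathcal N_{2C}$. By (14)–(16), uniformly over such pairs,

$$\mu\{g\ne g'\}=\mu\{g\vee g'=1\}-\mu\{g\wedge g'=1\}=o_1(1).\tag{17}$$

Finally, let $e$ be any $\mathcal A_t$-measurable function with $|e|\le1$, and define $W_\theta$ with this $e$ and $\theta>0$. As $|\langle f_g,e\rangle|\le1/2$, the infimum may be restricted to $\mathcal N_\theta$. By (17),

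$$W_\theta-W-\theta\langle\hat f,e\rangle\to0\quad\text{in }L_2.$$

Given $\mathcal A_t$, both $W_\theta$ and $W$ have variance at most $1/4$, by bounded differences. Thus $\limsup_n\mathbf E\langle\hat f-m_t,e\rangle^2\le\theta^{-2}$. Letting $\theta\to\infty$ gives $(S_t)$. Normality follows from (10) and Theorem 1. □

## 5. Lemmas

**Lemma 1** *Assume (1). Fix a grid and constants $B_j\ge0$, and put $I_j=\{i:\lfloor t_jn\rfloor<i\le\lfloor t_{j+1}n\rfloor\}$. Let $h_j$ be $\mathcal A_{t_j}$-measurable, with $Ph_j=0$ and $|h_j|\le B_j$. For large $n$ there is a modified sample $\tilde D_n=(\tilde Z_1,\dots,\tilde Z_n)$ with the following properties.*

*(i) For $i\in I_j$, the conditional law of $\tilde Z_i$ given $(Z_l,\tilde Z_l)_{l<i}$ has $P$-density $1+h_j/\sqrt n$. If $B_j=0$, then $\tilde Z_i=Z_i$.*

*(ii) With $\ell=\prod_j\prod_{i\in I_j}(1+h_j(\tilde Z_i)/\sqrt n)$, every measurable $\Psi\ge0$ satisfies*

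$$\mathbf E\{\Psi(\tilde D_n)/\ell\}=\mathbf E\Psi(D_n).$$

*(iii) For every $f^*\in\mathcal F$ selected on the basis of $D_n$,*

$$\frac1{\sqrt n}\sum_{i=1}^n\left(f^*(\tilde Z_i)-f^*(Z_i)\right)=\sum_j\tau_j\langle f^*,h_j\rangle+o_1(1).$$

**Proof.** Given $D_n$, treat the observations independently. For $i\in I_j$, replace $Z_i$ by a fresh observation from $P$ with probability $(B_j-h_j(Z_i))/\sqrt n$, and otherwise keep it. Given the past, the result has density

$$1-\frac{B_j-h_j}{\sqrt n}+\frac{B_j}{\sqrt n}=1+\frac{h_j}{\sqrt n}.$$

This proves (i). Part (ii) follows by integrating out $\tilde Z_n,\tilde Z_{n-1},\dots$ in turn.

Given $D_n$, the left side of (iii) has variance at most $2\max_jB_j/\sqrt n$. Its conditional mean is

$$\frac1n\sum_j\sum_{i\in I_j}(h_j(Z_i)-B_j)(f^*(Z_i)-Pf^*).$$

For a fixed $f$ in place of $f^*$, the summands of block $j$ are i.i.d. given $\mathcal A_{t_j}$, with mean $\langle f,h_j\rangle$. Let $\varepsilon_i$ be independent random signs. Conditional symmetrization, the contraction principle and desymmetrization (Ledoux and Talagrand (1991), Lemma 6.3 and Theorem 4.4) give

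$$\begin{aligned}&\mathbf E\sup_{f\in\mathcal F}\Big|\sum_{i\in I_j}\big[(h_j(Z_i)-B_j)(f(Z_i)-Pf)-\langle f,h_j\rangle\big]\Big|\\&\qquad\le4B_j\,\mathbf E\sup_{f\in\mathcal F}\Big|\sum_{i=1}^n\varepsilon_i(f(Z_i)-Pf)\Big|\le8B_j\,n\kappa_n.\end{aligned}$$

Since $|I_j|/n\to\tau_j$, part (iii) follows. □

The last two lemmas are standard facts on symmetric statistics, in the spirit of Hoeffding (1948).

**Lemma 2** *If $T$ is a square integrable symmetric function of i.i.d. variables $Z_1,\dots,Z_r$, and $0\le l<r$, then*

$$Var(T)\le\frac r{r-l}\,\mathbf E\,Var(T|Z_1,\dots,Z_l).$$

**Proof.** Let $d_1,\dots,d_r$ be the martingale differences of $T$. By symmetry, integrating $Z_i$ out of $d_{i+1}$ gives a variable distributed as $d_i$. Hence $\mathbf Ed_i^2\le\mathbf Ed_{i+1}^2$. The last $r-l$ differences therefore carry at least the fraction $(r-l)/r$ of the variance. □

**Lemma 3** *Let $V=V(D_n)$ be a symmetric statistic with values in a separable Hilbert space, with $\mathbf E\|V\|^2\le1/4$. Then there are $q_n\in\mathcal Q$ such that*

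$$\mathbf E\langle V(D_n),V(D_n^t)\rangle-q_n(t)\to0\qquad(0\le t<1).$$

*Moreover, every sequence in $\mathcal Q$ has a subsequence that converges to a member of $\mathcal Q$, pointwise on $[0,1)$ and in $L_2[0,1]$.*

**Proof.** Let $V=\sum_{S\subset\{1,\dots,n\}}V_S$ be the Hoeffding decomposition. Put $w_d=\sum_{|S|=d}\mathbf E\|V_S\|^2$ and $q_n(t)=\sum_dw_dt^d$. With $k=\lfloor tn\rfloor$, orthogonality and symmetry give

$$\mathbf E\langle V(D_n),V(D_n^t)\rangle=\sum_{S\subset\{1,\dots,k\}}\mathbf E\|V_S\|^2=\sum_{d=0}^nw_d\binom kd\Big/\binom nd.$$

The ratio of binomial coefficients is at most $t^d$, and tends to $t^d$ for each fixed $d$. This proves the first assertion. For the second, choose a subsequence along which every coefficient converges, and use dominated convergence. □
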